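# DETERMINISTIC QUASI-POLYNOMIAL EVALUATION OF DISTRIBUTIONS OF FIXED-DEGREE FUNCTIONALS OF A DIRICHLET PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to evaluate, with a prescribed error and without simulation, the distribution of a polynomial functional of fixed degree $k$ of a Dirichlet process. The paper contains: (i) for a parameter with $n$ atoms, an explicit list of $\exp\{(\log(n/\varepsilon))^{O(k^2)}\}$ probability vectors which reproduces the distribution function of every functional of degree $k$ within $\varepsilon$ in the uniform metric; (ii) a bound of the same form, in terms of the sample size, for the posterior distribution of a functional with a fixed nondegenerate Lipschitz kernel, under any fixed prior parameter on a cube; (iii) the corresponding statements for a fixed number of functionals taken jointly. These results rest on (iv) an explicit list of sign vectors, of the size in (i), which reproduces within $\varepsilon$ the whole characteristic function of every real polynomial of degree $k$ in $n$ random signs. A further consequence is (v) a pseudorandom generator for polynomial threshold functions of any fixed degree, with seed length polylogarithmic in $n/\varepsilon$.

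*AMS subject classifications.* Primary 62E17, 68Q87; secondary 62F15, 60E10.

*Key words and phrases.* Dirichlet process, polynomial functional, prescribed error of approximation, derandomization, polynomial threshold function.

## 1. Introduction.

Regazzini, Guglielmi and Di Nunno (2002) give a practical reason for seeking the exact law of a functional of a Dirichlet process: it allows an evaluation whose error is guaranteed, whereas the error of a simulation is small only with high probability. They carry out such an evaluation for one mean, and they indicate the variance and a random function from queuing theory as the next cases.

Their programme raises a general question. *Can simulation be dispensed with for nonlinear functionals, at a comparable cost?* The natural class to consider is that of the polynomial functionals $\int\psi\,d\xi^{\otimes k}$ of the random probability $\xi$, that is, the parameters estimated by $U$-statistics. Exact results are available for means and for the variance. See Cifarelli and Regazzini (1990), Cifarelli and Melilli (2000), Lijoi and Regazzini (2004) and, for the Pitman–Yor process, Dolera and Favaro (2026). Those results depend on a reduction to one or two means, and a general kernel $\psi$ admits no such reduction. If the parameter has $n$ atoms, simulation needs about $\varepsilon^{-2}$ draws to reach the error $\varepsilon$, while a product quadrature rule needs a number of nodes exponential in $n$.

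We prove that, for fixed $k$, an explicit list of $N$ nodes suffices, where

$$\log N\le C_k\,(\log(n/\varepsilon))^{3k^2+4k+3}. \tag{1}$$

The same list serves all kernels of degree $k$. No condition is imposed on the kernel or on the masses of the $n$ atoms.

The closest earlier work belongs to complexity theory, and concerns polynomials in independent signs or Gaussian variables. There a list is called a pseudorandom generator, and $\log_2N$ is its seed length. The linear case was settled almost optimally by Gopalan, Kane and Meka (2018). For quadratic polynomials in Gaussian variables, there are a polynomial-time algorithm [De, Diakonikolas and Servedio (2013)] and a polylogarithmic seed length [Kane (2015)]. A quadratic functional of uniform Dirichlet weights, however, already corresponds to a Gaussian polynomial of degree four.

For general fixed $k$, Meka and Zuckerman (2013) and Kane (2017) obtain seed length $\varepsilon^{-O(1)}\log n$ for signs. The dependence on $1/\varepsilon$ has been made subpolynomial for Gaussian variables [Kane (2014)] and for quadratic polynomials in signs [Kane and Rao (2018)]. The algorithm of De and Servedio (2014) takes time polynomial in $n$, multiplied by a very rapidly growing function of $1/\varepsilon$. For fixed $\varepsilon$, these results give better bounds than (1) in their respective settings. When $\varepsilon$ is polynomially small in $n$, which is the range accessible to simulation, the best seed length known to us for signs is $\exp\{O(\sqrt{\log n})\}$, even for $k=2$. See Kabanets and Lu (2018), whose approach goes back to Luby, Veličković and Wigderson (1993). We reduce this to a power of $\log n$ for every fixed degree.

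The paper has three objectives:

1. A deterministic evaluation, uniform in the frequency, of the characteristic function of a polynomial of fixed degree in independent signs;
2. Its inversion, for a vector of polynomials in independent signs or in independent continuous random variables;
3. The resulting evaluation of the laws of polynomial functionals of a Dirichlet process, both for finitely supported parameters and for Lipschitz kernels on a cube.

Section 2 collects notation and elementary facts. Section 3 deals with characteristic functions. It uses two known ideas. One is to assign the coordinates in stages, so that those not yet assigned act as noise [Ajtai and Wigderson (1985), Haramaty, Lee and Viola (2018), Forbes and Kelley (2018)]. The other is to lower the degree of a phase by multiplying it by a conjugate, as in the generators over finite fields of Bogdanov and Viola (2010), Lovett (2009) and Viola (2009). Those generators rely on a translation invariance which is not available for real polynomials. The new argument which takes its place is Proposition 2, where a function is recovered from the products of its consecutive conditional expectations.

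Section 4 applies a discrete form of the inversion formula of Gurland (1948). Section 5 combines this with the device of Hannum, Hollander and Langberg (1981) to obtain the results for the Dirichlet process, Propositions 6 and 7, and ends with examples. The constants are large, so the results concern the order of the cost and are not proposed as a practical substitute for simulation.

## 2. Preliminary basic results.

**2.1. *Notation.*** Let $n\ge2$, $[j]=\{1,\dots,j\}$ and $\ell=\lceil\log_2n\rceil$. Probability and expectation are denoted by $\mathsf P$ and $\mathsf E$, and $Y$ is uniform on $\{-1,1\}^n$. The symbol $C_k$ stands for constants which depend only on $k$.

Every function $g:\{-1,1\}^n\to\mathbb C$ has a unique expansion
$$g=\sum_{S\subset[n]}\hat g(S)\chi_S,\qquad \chi_S(w)=\prod_{j\in S}w_j,$$
and its degree is that of this multilinear polynomial. Put $\|g\|_q=(\mathsf E|g(Y)|^q)^{1/q}$. For $U,S\subset[n]$, define
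$$E_Ug=\sum_{T\subset U}\hat g(T)\chi_T,\qquad D_Sg=\sum_{T\supset S}\hat g(T)\chi_{T\setminus S}.$$
Thus $E_U$ averages over the coordinates outside $U$. If $g^z$ is obtained from $g$ by fixing the coordinates in $S$ at $z\in\{-1,1\}^S$, then
$$D_Sg=2^{-|S|}\sum_z\chi_S(z)\,g^z. \tag{2}$$

A *generator of length $s$* is a random vector given as a function of $s$ independent fair bits. Its expectations are averages over a list of $N=2^s$ values, and so can be computed without simulation. All the generators below are *explicit*: for fixed $k$, each value is computed deterministically from the bits, in time polynomial in $n$ and in the stated bound on $s$.

A random sign vector $W$ is *$t$-wise independent* if each set of at most $t$ coordinates is uniformly distributed. In that case $\mathsf Eg(W)=\mathsf Eg(Y)$ whenever $\deg g\le t$.

**2.2. *Three classical facts.***

(F1) If $\deg g\le j$ and $q\ge2$, then $\|g\|_q\le(q-1)^{j/2}\|g\|_2$. This is Bonami's inequality; see O'Donnell (2014), Theorem 9.21. The complex case follows from the real one, since $\|g\|_q^2\le\|\operatorname{Re}g\|_q^2+\|\operatorname{Im}g\|_q^2$.

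(F2) Take a uniformly chosen polynomial of degree less than $t$ over the field with $2^\ell$ elements. Its values at $n$ distinct points are uniform, and any $t$ of them are independent [cf. Joffe (1974)]. Hence $t\ell$ bits generate a $t$-wise independent sign vector. For any power of two $H\le2^\ell$, they also generate a random set $U\subset[n]$ with $\mathsf P\{S\subset U\}=H^{-|S|}$ whenever $|S|\le t$.

(F3) For each integer $m\ge1$ there is an explicit generator $W$ of length $2(m+\ell)$ such that $|\mathsf E\chi_S(W)|\le2^{-m}$ for all $S\ne\varnothing$ [Alon, Goldreich, Håstad and Peralta (1992)].

The finite fields used in (F2) and (F3) can be constructed in deterministic polynomial time [Shoup (1990)].

**2.3. *A norm adapted to characteristic functions.*** For $k\ge0$, let $\mathcal E_k$ be the class of functions $\chi_Se^{ip}$, where $S\subset[n]$ and $p$ is real with $\deg p\le k$. When $k\ge1$ the factor $\chi_S$ can be absorbed into $e^{ip}$, because $w_j=e^{i\pi(1-w_j)/2}$. Define
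$$\|g\|_{(k)}=\inf\Big\{\sum_j|c_j|:\ g=\sum_jc_jg_j,\ g_j\in\mathcal E_k\Big\},$$
the sums being finite.

Call a random sign vector $W$ *$(k,\eta)$-accurate* if $|\mathsf Eg(W)-\mathsf Eg(Y)|\le\eta$ for every $g\in\mathcal E_k$. For such a vector and for arbitrary $g$,
$$|\mathsf Eg(W)-\mathsf Eg(Y)|\le\eta\,\|g\|_{(k)}. \tag{3}$$

PROPOSITION 1. (a) *The norm $\|\cdot\|_{(k)}$ is submultiplicative and invariant under conjugation, and it does not increase when some coordinates are fixed. Moreover, $\sup|g|\le\|g\|_{(k)}\le\sum_S|\hat g(S)|$.*

(b) *Let $k\ge1$, and let $q$ be real with $\deg q\le k$. If every monomial of degree $k$ in $q$ contains a coordinate in $S$, then $\|e^{iq}\|_{(k-1)}\le2^{|S|}$.*

(c) *Let $k\ge1$, let $p$ be real with $\deg p\le k$, and suppose that $\|e^{-ip}g\|_{(k-1)}\le\Lambda$. Then, for all $S,U\subset[n]$ and $j\in[n]$,*
$$\|e^{-ip}D_Sg\|_{(k-1)}\le2^{|S|}\Lambda,\qquad \|e^{-iE_Up}E_Ug\|_{(k-1)}\le\Lambda,$$
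$$\big\|E_{[j]}g\cdot\overline{E_{[j-1]}g}\big\|_{(k-1)}\le2\Lambda^2.$$

PROOF. The members of $\mathcal E_k$ have modulus one and include the $\chi_S$. The class is closed under products, conjugation and the fixing of coordinates. This gives (a).

For (b), write $e^{iq}=\sum_z\mathbb I\{w_S=z\}e^{iq^z}$. Each $q^z$ has degree at most $k-1$, and each indicator has norm at most one by (a).

For (c), write $g=e^{ip}h$ with $\|h\|_{(k-1)}\le\Lambda$. If $z\in\{-1,1\}^S$, then $e^{-ip}g^z=e^{i(p^z-p)}h^z$. The monomials of $p$ which avoid $S$ cancel in $p^z-p$, so (b) and (2) give the first bound.

If instead $z$ fixes the coordinates outside $U$, then $p^z-E_Up$ has degree at most $k-1$. Hence $\|e^{-iE_Up}g^z\|_{(k-1)}\le\Lambda$, and averaging over $z$ gives the second bound.

Finally, every monomial of $E_{[j]}p-E_{[j-1]}p$ contains $w_j$. The third bound therefore follows from the second, together with (b) for $S=\{j\}$. □

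## 3. The characteristic function of a polynomial in random signs.

**3.1. *Basic tool.*** The next proposition concerns a function whose phase has degree $k$ and whose Fourier coefficients decay fast enough. It shows that accuracy in degree $k-1$ is sufficient to integrate such a function.

Let $L$ be an integer and $K$ a power of two such that
$$L\ge\ell,\qquad 2^{10}L^2\le K\le n/2,\qquad\text{and put}\qquad t=5L\ell,\qquad\Lambda=2^t. \tag{4}$$
These conditions imply $L\ge\ell\ge10$, $2K\ge2^{17}$, $n\le2^L$ and $\Lambda\ge2^{50L}$.

PROPOSITION 2. *Assume* (4), *and let $k\ge1$. Suppose that $\|e^{-ip}f\|_{(k-1)}\le1$ for some real $p$ of degree at most $k$, and that*
$$\sum_S(2K)^{\min(|S|,t)}|\hat f(S)|^2\le2^L. \tag{5}$$
*If $W$ is $(k-1,\Lambda^{-3\ell})$-accurate and $2Lt$-wise independent, then*
$$|\mathsf Ef(W)-\mathsf Ef(Y)|\le3\cdot2^{-L}.$$

PROOF. Note that $|f|\le1$. Put $v_j=\sum_{|S|=j}|\hat f(S)|^2$, and let $P$ be the part of $f$ of degree at most $t$. By (5),
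$$\|f-P\|_2^2=\sum_{j>t}v_j\le2^L(2K)^{-t}\le\Lambda^{-16}. \tag{6}$$
Since $\mathsf EP(W)=\mathsf Ef(Y)$, the task is to show that $f$ remains close to $P$ under the law of $W$. This does not follow directly from (3), because $|f-P|^2$ involves the phase $p$. The proof is divided into five steps.

STEP 0. *We may assume that $\|f\|_2>2^{-L}$.*

The phase cancels in $|f|^2$, so $\||f|^2\|_{(k-1)}\le1$. If $\|f\|_2\le2^{-L}$, then (3) gives $\mathsf E|f(W)|^2\le2\cdot2^{-2L}$, and the conclusion follows.

STEP 1. *There are a function $A$ and a polynomial $Q$ of degree at most $t$, both with constant coefficient $1$, such that*
$$\|e^{-ip}A\|_{(k-1)}\le\Lambda,\qquad\|A-Q\|_2\le\Lambda^{-7},\qquad\|Q-1\|_{2L}\le1/8. \tag{7}$$

Let $r$ maximize $K^jv_j$ over $0\le j\le t$. By Step 0 and (6),
$$2^{-2L-1}\le\sum_{j\le t}v_j\le2K^rv_r.$$
Since $(2K)^rv_r\le2^L$ by (5), it follows that
$$r\le3L+2\le4L-1,\qquad v_r\ge2^{-2L-2}n^{-r}.$$
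Define
$$A=\frac1{v_r}\sum_{|S|=r}\overline{\hat f(S)}\,D_Sf.$$
Proposition 1(c) and the Cauchy–Schwarz inequality give
$$\|e^{-ip}A\|_{(k-1)}\le2^rn^{r/2}v_r^{-1/2}\le2^{r+L+1}n^r\le2^{5L+4L\ell}\le\Lambda.$$
In particular, $n^r/v_r\le\Lambda^2$.

The coefficients of $A$ are
$$\hat A(T)=\frac1{v_r}\sum_{|S|=r,\ S\cap T=\varnothing}\overline{\hat f(S)}\,\hat f(S\cup T).$$
Hence $\hat A(\varnothing)=1$ and, by the Cauchy–Schwarz inequality again,
$$\sum_{|T|=j}|\hat A(T)|^2\le\binom{r+j}{j}\frac{v_{r+j}}{v_r}. \tag{8}$$

Let $Q$ be the part of $A$ of degree at most $t-r$. The binomial coefficient in (8) is at most $n^r$ whenever $v_{r+j}\ne0$. Thus (6) yields $\|A-Q\|_2^2\le\Lambda^2\Lambda^{-16}$.

For $j\le t-r$, the choice of $r$ gives $v_{r+j}/v_r\le K^{-j}$, while $\binom{r+j}{j}\le(r+1)^j\le(4L)^j$. Applying (F1) to each homogeneous part of $Q$, we obtain
$$\|Q-1\|_{2L}\le\sum_{j\ge1}\Big(\frac{8L^2}{K}\Big)^{j/2}\le\sum_{j\ge1}2^{-7j/2}\le\frac18.$$
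This proves (7).

We now join the constant $1$ to $f$ by a chain of functions. Put
$$(A_j,Q_j)=(E_{[j]}A,\,E_{[j]}Q)\quad(0\le j\le n),\qquad(A_{n+1},Q_{n+1})=(f,P).$$
Then $A_0=Q_0=1$. For $1\le j\le n+1$, set
$$\Delta_j=A_j\overline{A_{j-1}}-Q_j\overline{Q_{j-1}}.$$

STEP 2. *For $1\le j\le n+1$, we have $\mathsf E|\Delta_j(W)|^2\le\Lambda^{-3}$.*

Consider first the uniform law. Conditional expectations are contractions, so (6) and (7) give $\|A_j-Q_j\|_2\le\Lambda^{-7}$ for all $j$. Furthermore, all the $A_j$ and $Q_j$ have $\|\cdot\|_6$ at most $\Lambda$. Indeed, $|A_j|\le\Lambda$ for all $j$, and $\|Q_j\|_6\le9/8$ for $j\le n$, while (F1) and (5) give
$$\|P\|_6\le2^{L/2}\sum_{j\ge0}\Big(\frac5{2K}\Big)^{j/2}\le\Lambda.$$

Put $G=|A_j|+|A_{j-1}|+|Q_j|+|Q_{j-1}|$. Then $|\Delta_j|\le G^2$, and also
$$|\Delta_j|\le\big(|A_j-Q_j|+|A_{j-1}-Q_{j-1}|\big)G.$$
Multiplying these two bounds and using the Cauchy–Schwarz inequality, we find
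$$\mathsf E|\Delta_j(Y)|^2\le2\Lambda^{-7}\|G\|_6^3\le128\Lambda^{-4}.$$

To pass to $W$, observe that $\|A_j\overline{A_{j-1}}\|_{(k-1)}\le2\Lambda^2$. For $j\le n$ this is Proposition 1(c). For $j=n+1$ it holds because $e^{ip}$ cancels in $f\bar A$. Each $Q_j$ has at most $(n+1)^t\le\Lambda^{\ell+1}$ nonzero coefficients and satisfies $\|Q_j\|_2\le2$. Hence $\|Q_j\|_{(k-1)}\le2\Lambda^{(\ell+1)/2}$, and
$$\|\Delta_j\|_{(k-1)}\le2\Lambda^2+4\Lambda^{\ell+1}\le\Lambda^{\ell+2}.$$
Now apply (3) to $|\Delta_j|^2$. Since $\ell\ge10$,
$$\mathsf E|\Delta_j(W)|^2\le128\Lambda^{-4}+\Lambda^{-3\ell}\Lambda^{2\ell+4}\le\Lambda^{-3}.$$

STEP 3. *The event*
$$\mathcal G=\Big\{\max_{1\le j\le n+1}|\Delta_j(W)|\le\Lambda^{-1},\ \ \max_{0\le j\le n}|Q_j(W)-1|\le\tfrac12\Big\}$$
*has probability at least $1-2^{-2L}$.*

For $j\le n$, the function $|Q_j-1|^{2L}$ has degree at most $2Lt$. Its expectation under $W$ therefore equals that under $Y$, which is at most $8^{-2L}$ by (7). Markov's inequality and Step 2 give
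$$\mathsf P(\mathcal G^c)\le(n+1)\Lambda^{-1}+n2^{-4L}\le2^{-2L}.$$

STEP 4. *On $\mathcal G$, we have $|f(W)-P(W)|\le2^{-L}$.*

Evaluate all the functions at $W$, and put $u_j=A_j/Q_j$ for $0\le j\le n$. Then $u_0=1$ and, because $|Q_j|\ge1/2$,
$$u_j\overline{u_{j-1}}=1+\delta_j,\qquad|\delta_j|\le4/\Lambda.$$
It follows by induction that $u_j=e^{\zeta_j}$, where $\zeta_0=0$ and $\zeta_j=\log(1+\delta_j)-\overline{\zeta_{j-1}}$, with the principal logarithm. Hence $|\zeta_n|\le8n/\Lambda$ and $|u_n-1|\le16n/\Lambda$. The definition of $\Delta_{n+1}$ gives
$$f-P=\frac{\Delta_{n+1}}{\overline{Q_n}}-f\cdot(\overline{u_n}-1).$$
Consequently $|f-P|\le(2+16n)/\Lambda\le2^{-L}$.

To finish the proof, note that $\mathsf E|P(W)|^2=\|P\|_2^2\le1$ and $|f|\le1$. Steps 3 and 4 then yield
$$|\mathsf Ef(W)-\mathsf Ef(Y)|\le\mathsf E|f(W)-P(W)|\le2^{-L}+2\,\mathsf P(\mathcal G^c)^{1/2}\le3\cdot2^{-L}.\qquad\square$$

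**3.2. *Main result for characteristic functions.*** Condition (5) holds with high probability once all but a small random fraction of the coordinates have been averaged out. This permits an induction on the degree.

PROPOSITION 3. *For all integers $k\ge0$, $n\ge2$ and $m\ge\max(\ell,40)$, there is an explicit $(k,2^{-m})$-accurate generator $X$ of length at most*
$$C_k\,m^{3k+2}\ell^{3k^2+k}.$$
*In particular, for every real polynomial $p$ of degree at most $k$,*
$$\sup_{\theta\in\mathbb R}\big|\mathsf Ee^{i\theta p(X)}-\mathsf Ee^{i\theta p(Y)}\big|\le2^{-m}.$$

PROOF. The case $k=0$ is (F3). Let $k\ge1$. Put $L=2m$, let $K$ be the least power of two with $K\ge2^{10}L^2$, and set $R=4KL$. Then $R\le2^{16}m^3$. If $n<2K$, the vector $Y$ itself has admissible length. We may therefore assume (4).

Let $W$ be the coordinatewise product of two independent generators. The first is $(k-1,2^{-30\ell^2m})$-accurate and is supplied by the induction hypothesis. The second is $2Lt$-wise independent and is supplied by (F2). Both properties are preserved under multiplication by a fixed sign vector, so $W$ has both. As $30\ell^2m=3\ell t$, the vector $W$ meets the requirements of Proposition 2. Independently of $W$, let $U$ be the random set in (F2) with $H=2K$.

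Fix $g=e^{ip}\in\mathcal E_k$. For every value of $U$, the function $f=E_Ug$ satisfies the first hypothesis of Proposition 2, with phase $E_Up$, by Proposition 1(c). Moreover, $\mathsf P\{S\subset U\}\le(2K)^{-\min(|S|,t)}$ for every $S$, and $\sum_S|\hat g(S)|^2=1$. Thus the left-hand side of (5) has expectation at most one, and (5) fails with probability at most $2^{-L}$.

Let $Z$ agree with $W$ on $U$ and with an independent copy of $Y$ off $U$. Conditionally on $U$, the expectation of $g(Z)$ is that of $f(W)$. Hence
$$|\mathsf Eg(Z)-\mathsf Eg(Y)|\le5\cdot2^{-L},\qquad g\in\mathcal E_k. \tag{9}$$

Take independent copies $(U_1,W^1),\dots,(U_R,W^R)$ of $(U,W)$. Put $X_j=W^h_j$, where $h$ is the first index with $j\in U_h$, and put $X_j=1$ if there is no such index. Let $X^{(h)}$ agree with $X$ on $U_1\cup\dots\cup U_h$ and with an independent $Y$ elsewhere, so that $X^{(0)}=Y$.

Condition on the first $h-1$ pairs. Fixing the coordinates already assigned turns $g$ into another member of $\mathcal E_k$, to which (9) applies. Therefore
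$$|\mathsf Eg(X^{(h)})-\mathsf Eg(X^{(h-1)})|\le5\cdot2^{-L}.$$
In addition, $\mathsf P\{X\ne X^{(R)}\}\le ne^{-R/(2K)}\le2^{-L}$. Since $m\ge40$, the total error is at most
$$(5R+2)2^{-L}\le2^{19}m^32^{-2m}\le2^{-m}.$$

Finally, the length $s_k(m)$ of $X$ satisfies
$$s_k(m)\le R\{s_{k-1}(30\ell^2m)+(2L+1)t\ell\}\le2^{16}m^3\{s_{k-1}(30\ell^2m)+60m^2\ell^2\}.$$
The stated bound follows by induction, because $3(k-1)^2+(k-1)+2(3k-1)=3k^2+k$. □

## 4. Distributional results for a vector of polynomials.

From now on, $k,d\ge1$ and $0<\varepsilon<1/2$. A subset of $\{-1,1\}^n$, or of $\mathbb R^n$, is said to be of *type $(k,d)$* if membership in it is determined by $\mathbb I\{p_1\le0\},\dots,\mathbb I\{p_d\le0\}$, for some real polynomials $p_j$ of degree at most $k$.

**4.1. *Inversion for random signs.*** The kernel $d\theta/\theta$ in Gurland's formula causes a loss which is only logarithmic in the range of the polynomial. The following argument, based on this fact, adapts the one used for linear forms by Gopalan, Kane and Meka (2018).

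PROPOSITION 4. *Every set $E\subset\{-1,1\}^n$ of type $(k,d)$ satisfies $\|\mathbb I_E\|_{(k)}\le\{4(n+1)^{2k}\}^d$. Consequently, there is an explicit generator $X$ of length at most*
$$C_k\big(d\log n+\log(1/\varepsilon)\big)^{3k+2}(\log n)^{3k^2+k}$$
*such that $|\mathsf P\{X\in E\}-\mathsf P\{Y\in E\}|\le\varepsilon$ for all such $E$.*

PROOF. Let $D\le(n+1)^k$ be the number of multilinear monomials of degree at most $k$. Given $p$ of degree at most $k$, consider the polynomials $p'$ of degree at most $k$ such that $p'\le0$ on $\{p\le0\}$ and $p'\ge1$ on $\{p>0\}$. Their coefficient vectors form a nonempty polyhedron in $\mathbb R^D$. It has a vertex, since the monomials are linearly independent.

By Cramer's rule, a multiple of this vertex is a solution $p'$ with integer coefficients of modulus at most $D!$. Put $q=2p'-1$ and $B=2D\cdot D!+2$. Then $q$ is integer valued, $0<|q|<B$, and $\{p\le0\}=\{q<0\}$. The discrete sine expansion of the sign function gives
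$$\mathbb I\{p\le0\}=\frac12-\frac1B\sum_{\substack{0<j<B\\ j\ \mathrm{odd}}}\cot\Big(\frac{\pi j}{2B}\Big)\sin\Big(\frac{\pi jq}{B}\Big).$$
Since $\cot x\le1/x$ on $(0,\pi/2)$, both this indicator and its complement have norm at most $2+\log B\le2D^2$.

The function $\mathbb I_E$ is a sum of at most $2^d$ products of $d$ such indicators, which proves the first assertion. The second follows from (3) and Proposition 3. □

With $d=1$, this is the generator for polynomial threshold functions announced in the abstract.

**4.2. *Independent continuous variables.*** Let $\xi_1,\dots,\xi_n$ be independent, with continuous distribution functions $G_1,\dots,G_n$. Let $M=2^b$ be the least power of two with $M\ge4kdn/\varepsilon$. A *quantile table* is any choice of points
$$\gamma_{j,x}\in J_{j,x}:=\{y:\ x/M\le G_j(y)\le(x+1)/M\},\qquad j\in[n],\quad0\le x<M.$$
In particular, the quantiles need not be computed exactly.

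PROPOSITION 5. *There is an explicit generator $V$ with values in $\{0,\dots,M-1\}^n$, depending only on $k,d,n,\varepsilon$, whose length is at most*
$$C_k\big(d\log n+\log(1/\varepsilon)\big)^{3k+3}(\log n)^{3k^2+k}, \tag{10}$$
*and which has the following property. For all continuous $G_1,\dots,G_n$, every quantile table and every $E\subset\mathbb R^n$ of type $(k,d)$,*
$$\big|\mathsf P\{(\gamma_{1,V_1},\dots,\gamma_{n,V_n})\in E\}-\mathsf P\{(\xi_1,\dots,\xi_n)\in E\}\big|\le\varepsilon.$$

PROOF. The variables $x_j=\lfloor MG_j(\xi_j)\rfloor$ are independent and uniform on $\{0,\dots,M-1\}$. Replace $\xi_j$ by $\gamma_{j,x_j}$, one coordinate at a time.

Given the other coordinates, each polynomial defining $E$ either vanishes identically in the $j$th coordinate or has at most $k$ roots in it. Membership in $E$ can change only if the interval $J_{j,x_j}$ contains one of these at most $kd$ roots. Each root lies in at most two of the intervals. The total error of the replacements is therefore at most $2kdn/M\le\varepsilon/2$.

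Now encode $(x_1,\dots,x_n)$ by $b$ independent uniform sign vectors, the $h$th of which lists the $h$th binary digits. When all but one of these vectors are fixed, each $\gamma_{j,x_j}$ is an affine function of the $j$th remaining sign. The event under consideration is then of type $(k,d)$ in the remaining vector.

Replace the $b$ vectors, one at a time, by independent copies of the generator of Proposition 4 with error $\varepsilon/(2b)$. This defines $V$ and adds at most $\varepsilon/2$ to the error. Since $b\le C_k(d\log n+\log(1/\varepsilon))$, the length is bounded by (10). □

## 5. Numerical analysis for functionals of a Dirichlet process.

Let $\alpha$ be a finite measure on a space $\mathbb X$, with total mass $a>0$. Write $\xi_\alpha$ for the gamma random measure with parameter $\alpha$, and $\xi_{1\alpha}=\xi_\alpha/\xi_\alpha(\mathbb X)$ for the Dirichlet process. For bounded measurable kernels $\psi_1,\dots,\psi_d$ on $\mathbb X^k$ and $\sigma\in\mathbb R^d$, put
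$$T_j=\int_{\mathbb X^k}\psi_j\,d\xi_{1\alpha}^{\otimes k},\qquad F_d(\sigma;\psi;\alpha)=\mathsf P\{T_1\le\sigma_1,\dots,T_d\le\sigma_d\}.$$

**5.1. *Main result.*** Let $B_1,\dots,B_n$ be disjoint sets of positive $\alpha$-measure which cover $\mathbb X$ up to a null set. A *step kernel* is one which is constant on each product $B_{i_1}\times\dots\times B_{i_k}$; its value there is written $\psi(i_1,\dots,i_k)$. If $\alpha$ is supported by $n$ points, every kernel is a step kernel.

Take a quantile table, with positive entries, for the gamma laws with shape parameters $\alpha(B_1),\dots,\alpha(B_n)$. For each of the $N$ values of the generator $V$ of Proposition 5, normalize $(\gamma_{1,V_1},\dots,\gamma_{n,V_n})$ to a probability vector. Call the resulting vectors $\pi^1,\dots,\pi^N$, and define
$$\widehat F_d(\sigma;\psi)=\frac1N\,\#\Big\{h:\ \sum_{i_1,\dots,i_k}\psi_j(i_1,\dots,i_k)\,\pi^h_{i_1}\cdots\pi^h_{i_k}\le\sigma_j\ \text{ for all }j\le d\Big\}.$$

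PROPOSITION 6. *The number $\log_2N$ is bounded by* (10), *whatever the masses $\alpha(B_i)>0$. For all step kernels $\psi_1,\dots,\psi_d$ on $\mathbb X^k$,*
$$\sup_{\sigma\in\mathbb R^d}\big|\widehat F_d(\sigma;\psi)-F_d(\sigma;\psi;\alpha)\big|\le\varepsilon.$$
*More generally, the list $\pi^1,\dots,\pi^N$ reproduces within $\varepsilon$ the probability that $(\xi_{1\alpha}(B_i))_{i\le n}$ belongs to any given set of type $(k,d)$.*

PROOF. The variables $\xi_i=\xi_\alpha(B_i)$ are independent and gamma distributed. As in Hannum, Hollander and Langberg (1981), we clear the denominator. If $p$ has degree at most $k$ and $\Sigma=\xi_1+\dots+\xi_n$, then $\Sigma^kp(\xi_1/\Sigma,\dots,\xi_n/\Sigma)$ is a polynomial of degree at most $k$ in the $\xi_i$. On the positive orthant it has the sign of $p(\xi_1/\Sigma,\dots,\xi_n/\Sigma)$. Proposition 5 now gives the last assertion, and the event defining $F_d$ is a particular case. □

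Given the table, which has fewer than $8kdn^2/\varepsilon$ entries, the evaluation of $\widehat F_d$ takes $N$ times a polynomial in $n^k$, $d$ and $\log(1/\varepsilon)$ arithmetic operations. For fixed $k$ and $d$, the whole cost is thus quasi-polynomial in $n/\varepsilon$. The case $d=1$ is (1).

**5.2. *Parameters with infinite support.*** Let $\mathbb X=[0,1]^\nu$, and let the $\psi_j$ be symmetric and Lipschitz. Divide $\mathbb X$ into cubes of side $2^{-u}$ and discard those of $\alpha$-measure zero. Let $\psi^u$ be the vector of step kernels obtained by evaluation at the centres of the cubes. Then $|\psi_j-\psi_j^u|\le h_u:=c2^{-u}$, where $c$ is computed from the Lipschitz constants.

With $\mathbf 1=(1,\dots,1)$, Proposition 6 gives, for every $\sigma$,
$$\widehat F_d(\sigma-h_u\mathbf 1;\psi^u)-\varepsilon\ \le\ F_d(\sigma;\psi;\alpha)\ \le\ \widehat F_d(\sigma+h_u\mathbf 1;\psi^u)+\varepsilon. \tag{11}$$
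If only one cube remains, $\widehat F_d$ is understood to be the exact degenerate law. Both bounds in (11) are computable step functions. One can therefore increase $u$ until they differ by at most $5\varepsilon$ everywhere, and the output then certifies its own error.

PROPOSITION 7. *Let $\alpha_0$ be a nonnull finite measure on $[0,1]^\nu$. Let $\psi_1,\dots,\psi_d$ be symmetric Lipschitz kernels of $k$ arguments, none of which is $\alpha_0^{\otimes k}$-almost everywhere constant. There is a constant $C$, depending only on $\alpha_0$ and the kernels, with the following property. For every finite measure $\alpha\ge\alpha_0$ on $[0,1]^\nu$ and every $\varepsilon\in(0,1/2)$, the above procedure stops with*
$$u\le C\log\frac{2+a}{\varepsilon},\qquad\log N\le C\Big(\log\frac{2+a}{\varepsilon}\Big)^{3k^2+4k+3}.$$

The proof is deferred to the Appendix. Every posterior parameter $\alpha_0+\sum_i\delta_{x_i}$ dominates $\alpha_0$. Hence, given the masses of the cubes and the quantile tables, the cost is quasi-polynomial in the sample size and in $1/\varepsilon$, uniformly over the data.

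**5.3. *Some illustrative examples.***

(a) Let $\alpha=\sum_{i=1}^n\delta_{(x_i,y_i)}$, which corresponds to the Bayesian bootstrap of Rubin (1981). Kendall's coefficient is the functional of degree 2 with kernel $\operatorname{sign}\{(x-x')(y-y')\}$. Spearman's coefficient and Hoeffding's measure of dependence have kernels of degrees 3 and 5. A single list, built with $k=5$ and $d=3$, gives their joint distribution function within $\varepsilon$ for every sample of $n$ distinct points.

(b) The variance has kernel $(x-x')^2/2$, so it is covered by Proposition 6, and by Proposition 7 when $\alpha_0$ is not a point mass. The correlation coefficient is not a polynomial. Nevertheless, the event that it is at most $\sigma$ is determined by the signs of $\operatorname{Cov}$ and of $\operatorname{Cov}^2-\sigma^2\operatorname{Var}_1\operatorname{Var}_2$. For finitely supported $\alpha$ with nondegenerate marginals, the last part of Proposition 6 applies with $k=4$.

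(c) In connection with the queuing model of Conti (1999), Regazzini, Guglielmi and Di Nunno (2002) consider the random function
$$\mathcal W(z)=\frac{(1-\rho)(1-z)}{1-\lambda-z+\lambda\int z^x\xi_{1\alpha}(dx)}\,\mathbb I\{0<\rho<1\},\qquad\rho=\lambda\int x\,\xi_{1\alpha}(dx),$$
where $\lambda$ has a Beta distribution and is independent of $\xi_{1\alpha}$. They treat one value of $z$. Suppose that $\alpha$ is supported by $n$ positive integers and that $z_1,\dots,z_d\in(0,1)$. After multiplication by $\xi_\alpha(\mathbb X)$, the quantities $\rho$ and $1-\rho$ and the denominators become polynomials of degree at most 2 in $\lambda$ and the $n$ gamma variables. The event $\{\mathcal W(z_j)\le\sigma_j,\ j\le d\}$ is therefore of type $(2,O(d))$. Proposition 5 evaluates its probability with prescribed error, for every $d$.

REMARK 1. The cost cannot be made polynomial in $n$ and $\log(1/\varepsilon)$, even for $k=2$, unless P = NP. This is a standard consequence of the theorem of Motzkin and Straus (1965). Let $\alpha$ be counting measure on the $n$ vertices of a graph, and let $\psi$ be its adjacency matrix. That theorem says that the maximum of the functional $T$ is $1-1/\omega$, where $\omega$ is the size of the largest clique.

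For an integer $c$ with $2\le c\le n$, the event $\{T>1-1/(c-1)\}$ is thus empty if $\omega<c$. If $\omega\ge c$, it contains the image of the simplex under the homothety of ratio $1/(2n^2)$ centred at a maximizer. Its probability is then at least $(2n^2)^{-n}$. So $O(n\log n)$ correct digits decide whether $\omega\ge c$.

REMARK 2. For fixed $k$ and $d$, a randomly drawn list of size polynomial in $n/\varepsilon$ has the property in Proposition 6 with high probability, by the Vapnik–Chervonenkis inequality. We do not know whether an explicit list of polynomial size can be constructed.

## APPENDIX

**A. Proof of Proposition 7.** The positive constants $c_i$ and $\kappa$ below depend only on $\alpha_0$ and the kernels. In Steps 1 and 2, $\psi$ denotes one of the kernels, $T$ is the corresponding functional, and $\sigma\in\mathbb R$. Put
$$Z=\int(\psi-\sigma)\,d\xi_\alpha^{\otimes k}=\xi_\alpha(\mathbb X)^k(T-\sigma).$$

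STEP 1. *For every $\delta>0$, we have $\mathsf P\{|Z|\le\delta\}\le c_1\delta^\kappa$, uniformly in $\sigma$ and in $\alpha\ge\alpha_0$.*

Since $\psi$ is not almost everywhere constant, there are $s_1<s_2$ such that $\{\psi\le s_1\}$ and $\{\psi\ge s_2\}$ both have positive $\alpha_0^{\otimes k}$-measure. With $c_2=(s_2-s_1)/2$, the measure of $\{|\psi-\sigma|\ge c_2\}$ is therefore bounded away from zero, uniformly in $\sigma$.

Write $\xi_\alpha=\xi'+\xi''$, where the summands are independent gamma random measures with parameters $\alpha_0$ and $\alpha-\alpha_0$. Represent $\xi'$ as $\sum y\,\delta_x$, the sum running over the points $(y,x)$ of a Poisson process with intensity $y^{-1}e^{-y}\,dy\,\alpha_0(dx)$.

For $j\ge0$, let $H_j$ be the event that exactly $k$ points have $y\in(2^{-j-1},2^{-j}]$ and that their locations satisfy $|\psi(x_1,\dots,x_k)-\sigma|\ge c_2$. The mean number of points in this layer lies between $e^{-1}\alpha_0(\mathbb X)\log2$ and $\alpha_0(\mathbb X)\log2$. The events $H_j$ are thus independent, with probabilities at least some $c_3>0$.

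Suppose that $H_j$ is the first of these events to occur. Label its $k$ points at random, and condition on everything except their sizes $y_1,\dots,y_k$. The variables $z_i=2^jy_i$ are then independent, and their densities on $(1/2,1]$ are bounded by an absolute constant. Moreover, $Z$ is a polynomial of degree at most $k$ in $z_1,\dots,z_k$. By the symmetry of $\psi$, the coefficient of $z_1\cdots z_k$ is
$$k!\,2^{-jk}\{\psi(x_1,\dots,x_k)-\sigma\}.$$
All norms on the space of such polynomials are equivalent. Hence the $L^2$ norm of $Z$ on $[1/2,1]^k$ is at least $c_42^{-jk}$.

The inequality of Carbery and Wright (2001) states that a polynomial $q$ of degree at most $k$, under the uniform law on a convex body, satisfies $\mathsf P\{|q|\le\delta\}\le C_k(\delta/\|q\|_{L^2})^{1/k}$. The conditional probability of $\{|Z|\le\delta\}$ is therefore at most $c_52^j\delta^{1/k}$. It follows that, for each integer $J\ge1$,
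$$\mathsf P\{|Z|\le\delta\}\le(1-c_3)^J+c_52^J\delta^{1/k}.$$
For $\delta<1$, the choice $J=\lceil(2k)^{-1}\log_2(1/\delta)\rceil$ proves the claim. For $\delta\ge1$ it is trivial.

STEP 2. *For every $h>0$, we have $\mathsf P\{|T-\sigma|\le2h\}\le c_1(2\sqrt h)^\kappa+(a+k)^k\sqrt h$.*

If $|T-\sigma|\le2h$, then either $|Z|\le2\sqrt h$ or $\xi_\alpha(\mathbb X)^k>h^{-1/2}$. The first event is bounded by Step 1. The second is bounded by Markov's inequality, since $\mathsf E\,\xi_\alpha(\mathbb X)^k\le(a+k)^k$.

STEP 3. *The procedure stops within the stated bounds.*

By Proposition 6, the two bounds in (11) differ by at most
$$4\varepsilon+F_d(\sigma+h_u\mathbf 1;\psi^u;\alpha)-F_d(\sigma-h_u\mathbf 1;\psi^u;\alpha)\le4\varepsilon+\sum_{j=1}^d\mathsf P\{|T_j-\sigma_j|\le2h_u\}.$$
By Step 2, the last sum is at most $\varepsilon$ for all $\sigma$ as soon as $u\ge c_6\log\{(2+a)/\varepsilon\}$. There are at most $2^{\nu u}$ cubes, so (10) gives the bound on $\log N$. □
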